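\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,cite}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}
\title{A Short Energy Proof for Optimal Radial Topology Design\\
in Uniformly Damped Power Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How strongly a power grid fluctuates under ambient noise depends on its
topology. For linear swing dynamics with positive inertias, uniform damping
and independent unit white noise at the nodes, Deka, Nagarajan and Backhaus
showed that the radial grid of least $\mathcal{H}_2$ cost is an optimum
communication spanning tree. This paper gives a short, self-contained proof
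under the same hypotheses. Differentiating two scalar functions shows that
each variance in the cost is a fixed multiple of the energy of one unforced
state. For a phase difference, that state is a unit flow along a path, and its
energy is half the length of the path. The proof needs no Lyapunov equation,
pseudo-inverse or change of coordinates. We also prove approximation
guarantees for shortest-path trees and recover the cost formula for meshed
grids.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Random changes in load and generation keep the phase angles and frequencies of
a power grid in constant motion. An operator who can choose which lines to
energize would like to keep this motion small. Its size is commonly measured
by a weighted sum of steady-state variances, which is a squared
$\mathcal{H}_2$ norm \cite{bamieh}. Deka, Nagarajan and Backhaus
\cite[Theorem~IV.1]{deka} showed that, for linear dynamics with uniform
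damping and noise, minimizing this cost over radial grids is Hu's Optimum
Communication Spanning Tree problem \cite{hu}. The underlying cost formula is
also the basis of the exact design method of \cite{bhela}.

The derivations known to us for power grids pass through a matrix Lyapunov
equation. In \cite{deka}, the observability Gramian is split into blocks, and
two block equations are combined into a trace involving the Laplacian
pseudo-inverse. The trace is expanded in effective resistances, and a formula
for trees is then quoted. The same trace computation appears in Poolla,
Bolognani and D\"orfler \cite{poolla}, who add the side condition that
determines the Gramian despite the zero eigenvalue of the dynamics. Wang et
al.\ \cite{wang} remove that eigenvalue by a change of coordinates and solve
for the covariance matrix. Foight et al.\ \cite{foight} find an explicit
Gramian for a related consensus model in edge coordinates. The shortest route
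of this kind is to guess the covariance from the equipartition law. One must
still remove the zero mode, show that the reduced state matrix is Hurwitz,
invoke convergence to the unique solution of its Lyapunov equation, and verify
the guess block by block.

In this paper, we compute each variance directly, in the original variables.
An energy balance gives the integral of the squared frequencies of an unforced
motion. A reciprocity identity shows that this integral is the desired
variance. Each identity is a single differentiation, and the theorem follows
by choosing two initial states. The zero mode needs no separate treatment, and
no result of \cite{deka} is used.

The results are known and the ingredients are classical. Lemma~\ref{lem:var}
is a form of equipartition, and it also follows from the covariance formulas
of \cite{wang}. The energy balance appears in matrix form in the analysis of
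primary control effort in \cite{poolla}. Reciprocity for damped vibrations
goes back to Rayleigh. Combining it with conservation of energy to evaluate
noise is an idea from circuit theory, which we recall from Pavan's treatment
of Bode's noise theorem \cite{pavan}. What we contribute is the resulting
short proof of the topology design theorem.

The paper proceeds as follows. Section~\ref{sec:model} sets up the problem.
The whole proof consists of Section~\ref{sec:energy} and the opening of
Section~\ref{sec:tree}, up to Theorem~\ref{thm:main}. The remainder of
Section~\ref{sec:tree} treats the approximation guarantees, whose proofs are
omitted in \cite{deka}. Section~\ref{sec:mesh} covers meshed grids, and
Section~\ref{sec:conc} concludes.

\section{Mathematical formulation}
\label{sec:model}
A grid is a connected graph on $\V=\{1,\dots,N\}$, $N\ge2$, in which each line
$e=(ij)$ has a susceptance $b_e=b_{ij}>0$. Phase angles $x\in\mathbb{R}^N$
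drive a flow $b_{ij}(x_i-x_j)$ from $i$ to $j$ on that line. The net flow out
of node $i$ is $(L_bx)_i$, where the weighted Laplacian $L_b$ is symmetric and
positive semi-definite. The angle deviations $\theta$ and the frequency
deviations $\omega=\dot\theta$ obey the swing equation
\begin{equation}
M\dot\omega+D\omega+L_b\theta=u, \label{swing}
\end{equation}
with $M=\operatorname{diag}(M_i)$, $D=\operatorname{diag}(D_i)$ and any
deterministic initial state. We work under the assumption made in \cite{deka}.

\textbf{Assumption 1}: The inertias $M_i$ are positive, though not necessarily
equal, and $D_i=d>0$ for all $i$.

As in the definition of the $\mathcal{H}_2$ norm, the $u_i$ are independent
white noises of unit intensity. Thus $u\,\dd t$ is the differential of a
standard Brownian motion. For a continuous deterministic function $g$, the
integral $\int_0^tg^Tu\,\dd\tau$ has mean zero and variance
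$\int_0^t\|g\|^2\,\dd\tau$.

\subsection{Control Goals}
Given weights $w_{ij}=w_{ji}\ge0$ and $s_i\ge0$, the cost of a grid is the
squared $\mathcal{H}_2$ norm
\begin{equation}
J=\lim_{t\to\infty}\Ex\Big\{\sum_{i<j}w_{ij}(\theta_i-\theta_j)^2
+\sum_is_i\omega_i^2\Big\}. \label{cost}
\end{equation}
The weighted pairs need not be lines of the grid. Two examples are
\textbf{consensus}, where $w_{ij}=1$, and \textbf{ranked consensus}, where
$w_{ij}=r_i+r_j$ for ranks $r_i>0$. The proof will show that the limit exists.

\textbf{Radial Design Problem}: Given a connected graph $\tilde{\mathcal G}$
of candidate lines on $\V$, find a spanning tree $\T$ of $\tilde{\mathcal G}$
that minimizes $J(\T)$.

\section{Steady-State Variance as Stored Energy}
\label{sec:energy}
Fix $x,v\in\mathbb{R}^N$, and let $\phi$ solve the unforced equation
\begin{equation}
M\ddot\phi+d\dot\phi+L_b\phi=0 \label{free}
\end{equation}
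with $\phi(0)=x$ and $\dot\phi(0)=v$. Twice its energy is
$h=\dot\phi^TM\dot\phi+\phi^TL_b\phi\ge0$.

\textbf{Energy balance}: By Eq.~(\ref{free}),
\[
\dot h=2\dot\phi^T(M\ddot\phi+L_b\phi)=-2d\|\dot\phi\|^2 ,
\]
so $\dot\phi$ is square integrable on $[0,\infty)$. Since $\dot\phi$ also
solves Eq.~(\ref{free}), the same is true of $\ddot\phi$, and hence of
$L_b\phi=-M\ddot\phi-d\dot\phi$. Like any positive semi-definite matrix, $L_b$
satisfies $\phi^TL_b\phi\le K\|L_b\phi\|^2$ for some constant $K$. Thus $h$ is
integrable, and being non-increasing, it tends to $0$. Therefore
\begin{equation}
\int_0^\infty\|\dot\phi\|^2\,\dd\tau=\frac{h(0)}{2d}. \label{balance}
\end{equation}

\textbf{Reciprocity}: Fix $t$, and pair the noisy motion with $\phi$ run
backwards:
\[
F(\tau)=\dot\phi(t-\tau)^TM\omega(\tau)-\phi(t-\tau)^TL_b\theta(\tau).
\]
The ordinary product rule applies because $\phi$ is smooth and deterministic.
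By the symmetry of $M$ and $L_b$, and then Eqs.~(\ref{swing}) and
(\ref{free}),
\begin{align}
\dot F&=\dot\phi^T(M\dot\omega+L_b\theta)-(M\ddot\phi+L_b\phi)^T\omega
\nonumber\\
&=\dot\phi^T(u-d\,\omega)+d\,\dot\phi^T\omega=\dot\phi^Tu, \label{recip}
\end{align}
where $\phi$ and its derivatives are evaluated at $t-\tau$. Integrating over
$[0,t]$ and taking the mean square gives
\[
\Ex\{F(t)^2\}=F(0)^2+\int_0^t\|\dot\phi\|^2\,\dd\tau .
\]
Here $F(t)=v^TM\omega(t)-x^TL_b\theta(t)$. The deterministic term
$F(0)=\dot\phi(t)^TM\omega(0)-\phi(t)^TL_b\theta(0)$ is $O(\sqrt{h(t)})$ by
Cauchy--Schwarz, so it vanishes as $t\to\infty$. With Eq.~(\ref{balance}),
this proves the following lemma.

\begin{lem}\label{lem:var}
Under Assumption 1, for all $x,v\in\mathbb{R}^N$,
\[
\lim_{t\to\infty}\Ex\big\{(v^TM\omega-x^TL_b\theta)^2\big\}
=\frac{v^TMv+x^TL_bx}{2d}.
\]
\end{lem}

\section{Optimal Tree Construction Problem}
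\label{sec:tree}
Give each line $e$ the length $1/b_e$, and let $\ell_\T(i,j)$ be the length of
the path from $i$ to $j$ in a spanning tree $\T$. An \emph{optimum
communication spanning tree} \cite{hu} is one that minimizes
\[
C(\T)=\sum_{i<j}w_{ij}\,\ell_\T(i,j).
\]

\textbf{Reformulation}: Let $\mathbf{e}_i$ denote the $i$th unit vector.
Lemma~\ref{lem:var} with $x=0$ and $v=\mathbf{e}_i/M_i$ gives
\begin{equation}
\lim_{t\to\infty}\Ex\{\omega_i^2\}=\frac{1}{2dM_i}. \label{freq}
\end{equation}
Next take $v=0$. Let $x$ drop by $1/b_e$ across each line $e$ on the path from
$i$ to $j$, and be equal at the two ends of every other line. Such an $x$
exists because $\T$ has no cycles. It drives a unit flow along the path and no
flow elsewhere, so $L_bx=\mathbf{e}_i-\mathbf{e}_j$. Hence
$x^TL_b\theta=\theta_i-\theta_j$ and $x^TL_bx=x_i-x_j=\ell_\T(i,j)$, and
Lemma~\ref{lem:var} gives
\begin{equation}
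\lim_{t\to\infty}\Ex\{(\theta_i-\theta_j)^2\}=\frac{\ell_\T(i,j)}{2d}.
\label{angle}
\end{equation}
Substituting Eqs.~(\ref{freq}) and (\ref{angle}) into Eq.~(\ref{cost})
completes the proof of the main theorem.

\begin{thm}[Deka, Nagarajan and Backhaus]\label{thm:main}
For the model of Section~\ref{sec:model} under Assumption 1, and any fixed
weights $w_{ij},s_i\ge0$, every spanning tree $\T$ has cost
\[
J(\T)=\frac{1}{2d}\Big(C(\T)+\sum_i\frac{s_i}{M_i}\Big).
\]
The last sum does not depend on $\T$. Thus the optimal radial grids are
exactly the optimum communication spanning trees of $\tilde{\mathcal G}$ with
lengths $1/b_e$ and requirements $w_{ij}$.
\end{thm}

\textbf{Approximation by Shortest-Path Trees}: Minimizing $C$ is NP-hard
\cite{jlr}, and \cite{deka} proposes to use the best rooted shortest-path
tree. Its guarantees follow from a weighted form of the standard centroid
argument (see \cite{wong,wct}).

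Let $\T^*$ minimize $C$. Let $\rho$ denote distance in $\tilde{\mathcal G}$,
and let $\T_m$ be any shortest-path tree rooted at $m$, so that
$\ell_{\T_m}(i,m)=\rho(i,m)$. Put $W_i=\sum_{j\ne i}w_{ij}$. For
$X\subseteq\V$ and node weights $p_i$, write $p(X)=\sum_{i\in X}p_i$ and
$w(\partial X)=\sum_{i\in X,\,j\notin X}w_{ij}$.

\begin{lem}\label{lem:cut}
Let $p_i\ge W_i$ for all $i$, and let $\kappa>0$. Suppose that
$p(X)\le\kappa\,w(\partial X)$ whenever $p(X)\le p(\V)/2$. If $m$ minimizes
$\sum_ip_i\rho(i,m)$, then $C(\T_m)\le\kappa\,C(\T^*)$.
\end{lem}
\begin{proof}
Let the node $c$ minimize $\sum_ip_i\ell_{\T^*}(i,c)$. Each component of
$\T^*-c$ has weight at most $p(\V)/2$, since otherwise moving $c$ to its
neighbor in that component would lower the sum. For a line $e$ of $\T^*$, the
set $X_e$ of nodes that $e$ separates from $c$ lies in one such component.
Using $\ell_{\T_m}(i,j)\le\rho(i,m)+\rho(j,m)$, we get
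\begin{align*}
C(\T_m)&\le\sum_ip_i\rho(i,m)\le\sum_ip_i\ell_{\T^*}(i,c)\\
&=\sum_{e\in\T^*}\frac{p(X_e)}{b_e}
\le\kappa\sum_{e\in\T^*}\frac{w(\partial X_e)}{b_e}=\kappa\,C(\T^*).
\end{align*}
Both equalities count the paths that use each line.
\end{proof}

Let $\mu$ be the minimum of $\sum_{j\in Y}w_{ij}$ over all nodes $i$ and all
sets $Y\subseteq\V\setminus\{i\}$ of size $\lceil N/2\rceil$. A \emph{median}
is a node $m$ that minimizes $\sum_i\rho(i,m)$.

\begin{lem}\label{lem:gap}
(a) If $\mu>0$ and $m$ is a median, then
\[
C(\T_m)\le\frac{\max_iW_i}{\mu}\,C(\T^*).
\]
(b) For consensus and ranked consensus,
\[
\min_mC(\T_m)\le2\,C(\T^*).
\]
\end{lem}
\begin{proof}
(a) Apply Lemma~\ref{lem:cut} with every $p_i$ equal to $\max_kW_k$. If
$|X|\le N/2$, then at least $\lceil N/2\rceil$ nodes lie outside $X$, so
$w(\partial X)\ge\mu|X|$.

(b) Consensus is the case $r_i=1/2$. Put $R=\sum_ir_i$ and
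$p_i=Nr_i+R\ge W_i$. With $\alpha=|X|/N$ and $\beta=r(X)/R$,
\begin{align*}
p(X)&=NR(\alpha+\beta),\\
w(\partial X)&=NR(\alpha+\beta-2\alpha\beta).
\end{align*}
If $p(X)\le p(\V)/2$, then $\alpha+\beta\le1$, and so
$4\alpha\beta\le(\alpha+\beta)^2\le\alpha+\beta$. Hence Lemma~\ref{lem:cut}
applies with $\kappa=2$.
\end{proof}

Part (a) is the bound stated in \cite[Lemma~IV.3]{deka}. The factor $2$ in
part (b) is due to Wong \cite{wong} for consensus, and to Wu, Chao and Tang
\cite{wct} for ranked consensus. In \cite{deka} it is presented as a
consequence of (a). For ranked consensus, however, the ratio in (a) can exceed
$2$: the ranks $(2,1,1,1)$ give $9/4$. This is why (b) uses different node
weights.

\section{Extension to Meshed Networks}
\label{sec:mesh}
Lemma~\ref{lem:var} and Eq.~(\ref{freq}) hold on every connected grid. For the
angles, take $v=0$ and any solution $x$ of $L_bx=\mathbf{e}_i-\mathbf{e}_j$.
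Then $x^TL_bx=x_i-x_j$ is, by definition, the effective inverse susceptance
$b^{-1}_{\mathrm{eff}}(i,j)$. Under Assumption 1 we therefore have
\begin{equation}
J=\frac{1}{2d}\Big(\sum_{i<j}w_{ij}\,b^{-1}_{\mathrm{eff}}(i,j)
+\sum_i\frac{s_i}{M_i}\Big), \label{mesh}
\end{equation}
which is the cost formula of \cite[Lemmas~III.1 and III.2]{deka}.

\textbf{Unequal Damping}: For arbitrary $D_i>0$, the damping terms in
Eq.~(\ref{recip}) still cancel. The energy balance becomes
$2\int_0^\infty\dot\phi^TD\dot\phi\,\dd\tau=h(0)$, by the same argument. Hence
$J$ lies between the values of Eq.~(\ref{mesh}) at $d=\max_iD_i$ and at
$d=\min_iD_i$. These are the bounds of \cite{poolla} for unit noise.

\section{Conclusions and Future Work}
\label{sec:conc}
Under uniform damping and unit white noise, the steady-state variance of a
phase difference is $1/d$ times the energy stored by a unit transfer between
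the two nodes. On a tree this energy is half a path length, which turns radial
design into the Optimum Communication Spanning Tree problem. With unequal
damping the argument gives only two-sided bounds, and it does not identify the
optimal tree. That case is a natural subject for further work.

\end{document}
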